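\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\cs}{cs}
\DeclareMathOperator{\sn}{sn}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\title{Common Geodesic Effects in Matched Designs:\\
How Many Units Does a Block Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
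\begin{document}
\maketitle

\begin{abstract}
Geodesic transport gives a meaning to the statement that a treatment has the same effect on random objects with different baselines. For Euclidean outcomes, matched pairs identify such a common effect whatever the baselines are. We ask how many units a matched block needs in other outcome spaces. On open books and branching metric trees, the effect is identified if and only if each arm has at least three units per block, and the minimax rate from $n$ blocks is then $n^{-1/6}$. For compositions with at least three parts, covariance matrices, and phylogenetic trees with at least five leaves, no block size suffices. On curved symmetric spaces, we quantify the ambiguity when all baselines lie within distance $\rho$ of a known point. It has order $\rho$ until the block size exceeds the dimension of the largest curved irreducible factor, and is $O(\rho^2)$ from then on. Second-order accuracy thus requires as many units as a composition has parts, or as a covariance matrix has distinct entries. In balanced designs, the exponent of $\rho$ grows linearly with the block size.
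\end{abstract}
\noindent\textbf{Keywords:} Fr\'echet mean; geodesic transport; incidental parameters; matched pairs; partial identification.

\section{Introduction}
Matching allows treatments to be compared without a model for baseline differences between families, sites, or individuals. For vector outcomes, the baseline of a pair cancels in the difference of its two outcomes. In nonlinear models it becomes an incidental parameter \citep{ns}. Some likelihoods allow it to be eliminated by a moment condition \citep{bonhomme}, whereas others leave the common parameter unidentified \citep{ht,chamberlain}. Identified sets can shrink quickly as blocks grow \citep{cfhn}, and approximate differencing \citep{dw} and higher-order orthogonality \citep{msz,bjw} reduce the bias.

When outcomes are random objects in a metric space, a treatment contrast is a geodesic between two Fr\'echet means \citep{kurisu}. To build geodesic causal forests, \citet{zhou} transports these geodesics to one reference point. Treatment has a \emph{common effect} when the transported geodesics coincide. This model is the benchmark against which the forest measures heterogeneity, and it accounts for much of the pattern in that paper's analysis of a pair-randomized antipoverty program. It is natural to ask whether pairs, or larger blocks, identify a common effect when the block baselines are unobserved.

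Existing results do not settle this. \citet{kurisu} assume a law of iterated Fr\'echet means, which fails already on a tripod \citep{mh}. \citet{shin} estimate a marginal contrast from a fixed number of growing strata, and show on the sphere that averaging stratum means can be inconsistent. The corrected loss of \citet{zhou} has a bias of second order in the error of the fitted risk functions. For smooth outcomes this error includes the Hessians, which cannot be fitted consistently within small blocks. These works concern particular estimators. We know of no earlier result on what all estimators can learn about a common geodesic effect from blocks of fixed size.

Two difficulties arise. First, failure of iterated means does not imply failure of identification. A common effect survives any reweighting of blocks, so every polynomial equation or inequality satisfied by the two outcome laws of a block is a possible source of information. A negative result must exclude all of them. Second, there is no parametric likelihood: the incidental parameter is a pair of unrestricted laws. We address both by studying the polynomials that vanish on pairs of laws with the same Fr\'echet mean. We obtain the following results.

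\begin{itemize}
\item On open books and metric trees with a branch point, three units per arm are necessary and sufficient for identification, although iterated means fail there. The minimax rate is $n^{-1/6}$ for every such block size (Theorem~\ref{thm:tree}). This covers phylogenetic trees with four leaves. With five or more leaves, no block size identifies the effect (Theorem~\ref{thm:bhv}).
\item On a curved symmetric space, the ambiguity in the effect becomes second order in the spread of the baselines exactly when the block size exceeds the dimension of the largest curved irreducible factor (Theorem~\ref{thm:threshold}). Matched pairs never reach this threshold.
\item On these spaces the ambiguity never vanishes. We bound its order from both sides by linear functions of the block size (Theorem~\ref{thm:order}). The identified linear functions of the effect are exactly those of its Euclidean component (Corollary~\ref{cor:linear}).
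\end{itemize}

\section{Random objects and examples of outcome spaces}
Let $(\M,d)$ be a compact metric space. The risk function of a finite signed measure $\nu$ is $Q_\nu(u)=\frac12\int d^2(u,y)\,d\nu(y)$. In all spaces below, the risk of a law $P$ has a unique minimizer $\mu(P)\in\M$, its Fr\'echet mean. We record the aligned change from $u$ to $v$ as a vector $F(u,v)$, which is continuous in $(u,v)$ and vanishes when $u=v$. For convex subsets of Hilbert spaces, which include univariate distributions, graph Laplacians, and functional data, $F(u,v)=v-u$.

\begin{example}[Open books and metric trees]\label{ex:tree}
Let $T$ be a finite metric tree rooted at a vertex of degree at least three. Let $\M=K\times T$, where $K$ is a compact convex Euclidean set, possibly a point. When $T$ is a star, $\M$ is a bounded open book; a star with three edges gives phylogenetic trees with four leaves. For $t\in T$, let $\iota_j(t)$ be the length of the part of edge $j$ that lies on the path from the root to $t$. Put
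\[F\{(z,t),(z',t')\}=(z'-z,\ \iota(t')-\iota(t)).\]
When $t$ is the root, this is the open-book alignment of \citet[Section~S.2.4]{zhou}. Since $\iota$ embeds $T$ isometrically in $\ell_1$, it extends that alignment to all baselines while preserving the magnitude of effects.
\end{example}

\begin{example}[Phylogenetic trees]\label{ex:bhv}
Let $\M$ be a closed ball about the star tree in the space of unrooted trees with $N\ge5$ leaves \citep{bhv}, and let $F(u,v)$ list the changes in the lengths of all splits. We use only the restriction of $F$ to trees of one topology, where it is the translation used by \citet{zhou}.
\end{example}

\begin{example}[Symmetric spaces]\label{ex:sym}
Let $\M$ be a subset of a simply connected Riemannian symmetric space $\overline\M$, with reference point $o\in\M$. Writing $\mathsf P$ for parallel transport along minimizing geodesics, the alignment and its inverse are
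\begin{equation}\label{eq:align}
F(u,v)=\mathsf P_{u\to o}\Log_u(v),\qquad G(u,\theta)=\Exp_u(\mathsf P_{o\to u}\theta).
\end{equation}
The aligned endpoint of \citet{zhou} is $\Exp_oF(u,v)$. The space $\overline\M$ is a product of a Euclidean factor and curved irreducible factors \citep{helgason}. Let $D$ be the largest dimension of a curved irreducible factor. Square-root compositions with $m\ge3$ parts lie in a sphere and have $D=m-1$. Covariance matrices of order $r\ge2$ with the affine-invariant metric have $D=r(r+1)/2-1$; their Euclidean factor is the log determinant.
\end{example}

\section{Common geodesic effects in matched designs}
\subsection{Causal target and identification}
We observe $n$ independent and identically distributed blocks. In each, $k_1\ge1$ randomly chosen units are treated and $k_0\ge1$ are not, and $k=k_0+k_1$ is the block size. Given the unobserved characteristics of a block, its units are independent and identically distributed, with potential-outcome laws $P_0$ and $P_1$. A \emph{population} is a distribution $\pi$ of the pair $(P_0,P_1)$. The outcomes of one block, ordered by arm, have the \emph{block law}
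\begin{equation}\label{eq:block}
B(\pi)=\int P_0^{\otimes k_0}\otimes P_1^{\otimes k_1}\,d\pi(P_0,P_1).
\end{equation}
The effect of a pair is $F\{\mu(P_0),\mu(P_1)\}$. A population has common effect $\theta$ if almost every pair has effect $\theta$. This is the model of a constant aligned effect, with block membership as the covariate.

Two effects are \emph{equivalent} if they are the common effects of populations with the same block law. The common effect is \emph{identified} if no two distinct effects are equivalent. We write
\[R_n=\inf_{\widehat\theta}\sup_\pi\E|\widehat\theta-\theta|\]
for the minimax risk over populations with a common effect. Without identification, $R_n$ stays bounded away from zero. In a Hilbert space, the average within-pair difference gives $R_n=O(n^{-1/2})$ already for $k_0=k_1=1$.

\subsection{Block polynomials}
A \emph{block polynomial} is a function of two signed measures of the form
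\[f(\nu_0,\nu_1)=\int h\,d(\nu_0^{\otimes k_0}\otimes\nu_1^{\otimes k_1}),\qquad h\in C(\M^k).\]
Its mean under $\pi$ is determined by $B(\pi)$. On pairs of laws, block polynomials include all polynomials in moments of continuous functions that have degree at most $k_a$ in the moments of $P_a$.

\begin{lemma}\label{lem:dual}
Let $\mathcal S$ and $\mathcal S'$ be nonempty sets of pairs of laws with effects $\theta$ and $\theta'$. Either two populations on their weak closures, with common effects $\theta$ and $\theta'$, have the same block law, or some block polynomial is negative on $\mathcal S$ and positive on $\mathcal S'$.
\end{lemma}

This is the convex duality behind linear-programming descriptions of identified sets \citep{ht}. The work lies in deciding whether a separating polynomial exists. All proofs are in the Supplement.

\section{Statistical theory}
\subsection{Tree-valued outcomes}
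\begin{theorem}\label{thm:tree}
Let $\M$ be as in Example~\ref{ex:tree}. The common effect is identified if and only if $\min(k_0,k_1)\ge3$. In that case there are constants $0<c<C<\infty$, depending on $\M$, $k_0$, and $k_1$, such that
\[cn^{-1/6}\le R_n\le Cn^{-1/6}.\]
\end{theorem}

On an open book, the reason for the number three is visible. Let $x_a$ be the folded moment of $P_a$ for one page \citep{hotz}, so that the effect on that page is $(x_1)_+-(x_0)_+$. The cubic
\[x_1(x_1-x_0)^2\]
is at most zero when this effect is zero, and at least $t^3$ when it equals $t>0$. Estimating its mean takes three treated units, and negative effects take three controls. No number of controls compensates for having only two treated units. Here identification rests on a moment inequality; \citet{dgk} show that such inequalities are also informative in dynamic logit panels.

\begin{theorem}\label{thm:bhv}
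For phylogenetic trees with $N\ge5$ leaves, as in Example~\ref{ex:bhv}, the common effect is not identified for any $k_0$ and $k_1$.
\end{theorem}

With four leaves, the Fr\'echet mean depends on finitely many moments. With five, the equations that define means at different points can be linearly independent in any number. A polynomial that respects $k+1$ independent sets of such equations must have degree above $k$.

\subsection{Compositions, covariance matrices, and other symmetric spaces}
\begin{assumption}\label{ass:smooth}
In Example~\ref{ex:sym}, $\overline\M$ is not flat. The set $\M$ is compact and geodesically convex, has $o$ in its interior, and contains no pair of cut points. There is $c_0>0$ such that, for every law $P$ on $\M$, the risk $Q_P$ is geodesically convex on $\M$, its gradient vanishes at $\mu(P)$, and
\[\nabla^2Q_P(u)\succeq c_0I\quad\text{for }u\in\{o,\mu(P)\},\qquad
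Q_P(v)-Q_P\{\mu(P)\}\ge c_0d^2\{v,\mu(P)\}\quad\text{for }v\in\M.\]
\end{assumption}

The assumption holds for every closed ball of covariance matrices about $o$, by nonpositive curvature \citep{sturm}. It holds for the whole space of compositions, with any strictly positive reference, by the bounds of \citet[Section~S.2.3]{zhou}.

Suppose that the baselines are known up to an error $\rho$, and place the reference at their predicted value. The remaining ambiguity is
\begin{equation}\label{eq:w}
w(\rho)=\sup|\theta-\theta'|,
\end{equation}
taken over populations that have the same block law, have common effects $\theta$ and $\theta'$, and satisfy $d\{\mu(P_0),o\}\le\rho$ almost surely. Over such populations, every estimator has worst-case error at least $w(\rho)/2$, however many blocks are observed.

\begin{theorem}\label{thm:threshold}
Under Assumption~\ref{ass:smooth}, there are $c,C>0$ such that, for all sufficiently small $\rho>0$,
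\[c\rho\le w(\rho)\le C\rho\quad\text{if }k\le D,\qquad\qquad w(\rho)\le C\rho^2\quad\text{if }k\ge D+1.\]
\end{theorem}

The threshold does not depend on how the block is divided between the arms. It is six units for the six-part livelihood compositions of \citet{zhou}, and three for $2\times2$ covariance matrices. The corrected loss of that paper attains second order with one observation because it is supplied with fitted Hessians. Theorem~\ref{thm:threshold} gives the exact number of units needed to do without them. They are eliminated by an identity between determinants, and the lower bound shows that no identity of smaller degree exists.

\begin{theorem}\label{thm:order}
Under Assumption~\ref{ass:smooth}, there are $c,C,\rho_0>0$, not depending on $k_0$ or $k_1$, such that for $0<\rho\le\rho_0$ and every integer $q\ge0$ with $(2q-1)D\le\min(k_0,k_1)$,
\[(c\rho)^{3k+1}\le w(\rho)\le(C\rho)^{q+1}.\]
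In particular, the common effect is not identified for any block size.
\end{theorem}

For balanced blocks and small $\rho$, the bounds give $(c\rho)^{3k+1}\le w(\rho)\le(C\rho)^{k/(4D)}$. The upper bound is a series expansion in the spirit of higher-order orthogonality \citep{msz,bjw}. The lower bound shows that a block size proportional to the desired order is necessary for every method, including methods that exploit the constancy of the effect. One of the two populations in its proof has no effect in any block.

\begin{corollary}\label{cor:linear}
Under Assumption~\ref{ass:smooth}, for any $k_0$ and $k_1$, a linear function $\ip\lambda\theta$ of the common effect is identified if and only if $\lambda$ is tangent to the Euclidean factor.
\end{corollary}

For covariance matrices, this leaves only multiples of the log ratio of the determinants of the two means. For compositions, it leaves no nonzero linear function.

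\section{Discussion}
The number of units per arm needed to identify a common effect is one in Hilbert spaces, three on branching metric trees, and infinite in curved symmetric spaces and larger tree spaces. The nonsmooth open book is thus better behaved for this purpose than the sphere. The negative results concern effects conditional on unobserved block characteristics, and they allow the shape of the outcome laws to vary between blocks. They do not affect the identification of effects conditional on observed covariates. They matter most for small blocks, as in twin studies and short panels.

We have not determined the exact exponent of $\rho$ when $k>D$; its two bounds differ by a factor of order $D$. We also do not know the size of the identified set for five-leaf trees, or which other polyhedral spaces admit a finite identifying block size.

\begin{thebibliography}{99}\small
\bibitem[Balov(2008)]{balov} Balov, N.~H. (2008). On the stochastic rank of metric functions. arXiv:0810.5549.
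\bibitem[Billera et~al.(2001)]{bhv} Billera, L.~J., Holmes, S.~P., and Vogtmann, K. (2001). Geometry of the space of phylogenetic trees. \emph{Adv. Appl. Math.} 27, 733--767.
\bibitem[Bonhomme(2012)]{bonhomme} Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80, 1337--1385.
\bibitem[Bonhomme et~al.(2024)]{bjw} Bonhomme, S., Jochmans, K., and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
\bibitem[Bourbaki(2002)]{bourbaki} Bourbaki, N. (2002). \emph{Lie Groups and Lie Algebras, Chapters 4--6}. Springer.
\bibitem[Chamberlain(2010)]{chamberlain} Chamberlain, G. (2010). Binary response models for panel data: identification and information. \emph{Econometrica} 78, 159--168.
\bibitem[Chernozhukov et~al.(2013)]{cfhn} Chernozhukov, V., Fern\'andez-Val, I., Hahn, J., and Newey, W. (2013). Average and quantile effects in nonseparable panel models. \emph{Econometrica} 81, 535--580.
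\bibitem[Dhaene and Weidner(2023)]{dw} Dhaene, G. and Weidner, M. (2023). Approximate functional differencing. arXiv:2301.13736.
\bibitem[Dobronyi et~al.(2021)]{dgk} Dobronyi, C., Gu, J., and Kim, K. (2021). Identification of dynamic panel logit models with fixed effects. Preprint.
\bibitem[Graham and Powell(2012)]{gp} Graham, B.~S. and Powell, J.~L. (2012). Identification and estimation of average partial effects in ``irregular'' correlated random coefficient panel data models. \emph{Econometrica} 80, 2105--2152.
\bibitem[Heinrich and Kahn(2018)]{hk} Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.} 46, 2844--2870.
\bibitem[Helgason(1978)]{helgason} Helgason, S. (1978). \emph{Differential Geometry, Lie Groups, and Symmetric Spaces}. Academic Press.
\bibitem[Honor\'e and Tamer(2006)]{ht} Honor\'e, B.~E. and Tamer, E. (2006). Bounds on parameters in panel dynamic discrete choice models. \emph{Econometrica} 74, 611--629.
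\bibitem[Hotz et~al.(2013)]{hotz} Hotz, T., Huckemann, S., Le, H., et~al. (2013). Sticky central limit theorems on open books. \emph{Ann. Appl. Probab.} 23, 2238--2258.
\bibitem[Kurisu et~al.(2024)]{kurisu} Kurisu, D., Zhou, Y., Otsu, T., and M\"uller, H.-G. (2024). Geodesic causal inference. arXiv:2406.19604.
\bibitem[Landsberg and Manivel(2004)]{lm} Landsberg, J.~M. and Manivel, L. (2004). On the ideals of secant varieties of Segre varieties. \emph{Found. Comput. Math.} 4, 397--422.
\bibitem[Mackey et~al.(2018)]{msz} Mackey, L., Syrgkanis, V., and Zadik, I. (2018). Orthogonal machine learning: power and limitations. \emph{Proc. 35th ICML}.
\bibitem[McCormack and Hoff(2022)]{mh} McCormack, A. and Hoff, P. (2022). The Stein effect for Fr\'echet means. \emph{Ann. Statist.} 50, 3647--3676.
\bibitem[Neyman and Scott(1948)]{ns} Neyman, J. and Scott, E.~L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1--32.
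\bibitem[Shin et~al.(2024)]{shin} Shin, H.-Y., Kim, K., Lee, K., and Oh, H.-S. (2024). Absolute average and median treatment effects as causal estimands on metric spaces. arXiv:2407.03726.
\bibitem[Sturm(2003)]{sturm} Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. \emph{Contemp. Math.} 338, 357--390.
\bibitem[Tsybakov(2009)]{tsybakov} Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[Zhou(2026)]{zhou} Zhou, Y. (2026). Geodesic causal forests: learning heterogeneous treatment effects for random objects. arXiv:2611.33350.
\end{thebibliography}

\clearpage
\begin{center}\bfseries SUPPLEMENTARY MATERIAL\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

\section{Separation by block polynomials}\label{sec:sep}
\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Weak convergence of laws on the compact space $\M$ implies uniform convergence of their risks, and hence convergence of their unique means. Pairs in the two closures therefore still have effects $\theta$ and $\theta'$. The block laws of populations on these closures form two weakly compact convex sets. If the sets are disjoint, the Hahn--Banach theorem strictly separates them by some $h\in C(\M^k)$. Subtracting a constant from $h$ gives the block polynomial.
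\end{proof}

We use the following \emph{limit argument} three times. Let $Z_i,Z_i'$, $i\ge1$, be nonempty subsets of a fixed Euclidean space. Suppose that polynomials $f_i$, satisfying fixed degree bounds, are negative on $Z_i$ and positive on $Z_i'$. Normalize their coefficient vectors and pass to a convergent subsequence. The limit is a nonzero polynomial $f$ with the same degree bounds. It is nonpositive at every limit of points $z_i\in Z_i$ and nonnegative at every limit of points $z_i'\in Z_i'$. In particular, it vanishes at points that are limits of both kinds.

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

\section{Proofs for tree-valued outcomes}
\subsection{Open books and metric trees}
Means on $K\times T$ are computed separately in the two factors. The $K$-component of the effect is estimated at rate $n^{-1/2}$ by a difference of averages, so we consider only $T$.

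Let edge $j$ have length $L_j$. Let $g_j(y)$ be the distance from $y$ to the endpoint of this edge nearer to the root, taken with a positive sign if $y$ lies on or beyond the edge and a negative sign otherwise. The point at position $t\in[0,L_j]$ on the edge has distance $|t-g_j(y)|$ from $y$. The risk restricted to the edge is therefore minimized at the truncation of $\int g_j\,dP$ to $[0,L_j]$. This minimizer is also the projection of $\mu(P)$ onto the edge, because the risk increases along geodesics leaving $\mu(P)$. Hence, as for the folded moments of \citet{hotz},
\begin{equation}\label{eq:clip}
\iota_j\{\mu(P)\}=\min\Bigl\{L_j,\Bigl(\int g_j\,dP\Bigr)_+\Bigr\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
\emph{Identification and upper bound.} Let $\min(k_0,k_1)\ge3$ and fix an edge $j$ of length $L$. Put $x_a=\int g_j\,dP_a$, and let $M(\pi)$ be the vector of moments $\E_\pi(x_0^ix_1^l)$, $0\le i,l\le3$. We claim that populations with common effects $\theta$ and $\theta'$ satisfy
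\begin{equation}\label{eq:modulus}
|\theta_j-\theta_j'|^3\le C|M(\pi)-M(\pi')|.
\end{equation}
By~\eqref{eq:clip}, a pair whose effect on this edge is $t>0$ satisfies
\begin{equation}\label{eq:three}
x_1\ge t,\qquad x_1-x_0\ge t,\qquad L-x_0\ge t.
\end{equation}
If also $t<L$, one of these is an equality: the first if $x_0<0$, the third if $x_1>L$, and the second otherwise.

Write $t=\theta_j$ and $s=\theta'_j$, and suppose $s\ne t$. After exchanging the populations and the arms if necessary, we have $t>s$ and $t>0$.
\begin{itemize}
\item If $s>0$, the polynomial $(x_1-s)(x_1-x_0-s)(L-x_0-s)$ vanishes under $\pi'$ and is at least $(t-s)^3$ under $\pi$.
\item If $s=0$, use $x_1(x_1-x_0)^2(L-x_0)$. Under $\pi'$, the two moments are equal, both at most $0$, or both at least $L$, so the polynomial is nonpositive. Under $\pi$, the factors $x_1$ and $L-x_0$ are at least $t$ and have sum at least $L$, so the polynomial is at least $Lt^3/2$.
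\item If $s<0$, the polynomial $x_1-x_0$ is at least $t$ under $\pi$ and at most $s$ under $\pi'$, and $t-s\ge(t-s)^3/(2L)^2$.
\end{itemize}
These polynomials have bounded coefficients and degree at most three in each variable. This proves~\eqref{eq:modulus}. Since $B(\pi)$ determines $M(\pi)$, the effect is identified.

Products of values of $g_j$ at distinct units of a block are bounded and unbiased for the entries of $M(\pi)$. Let $\widehat M$ be their average over blocks. Choose a population $\widehat\pi$ with a common effect that minimizes $|M(\widehat\pi)-\widehat M|$ to within $n^{-1/2}$. A countable family with dense moment vectors makes this choice measurable. By~\eqref{eq:modulus}, the $j$th effect coordinate of $\widehat\pi$ satisfies
\[\E|\widehat\theta_j-\theta_j|^3\le C\{2\E|\widehat M-M(\pi)|+n^{-1/2}\}\le Cn^{-1/2}.\]
Doing this for each edge gives $R_n\le Cn^{-1/6}$.

\emph{Failure with two units in one arm.} By symmetry, let $k_1\le2$. Take points $y_1,y_2,y_3$ at the same small distance $\ell$ from the root on three different edges, and put
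\[P^x=\frac{1+x}2\delta_{y_1}+\frac{1-x}4(\delta_{y_2}+\delta_{y_3}),\qquad|x|\le\frac12.\]
By~\eqref{eq:clip}, the pair $(P^{x_0},P^{x_1})$ has effect $\ell\{(x_1)_+-(x_0)_+\}$ on the first edge and zero on the others. Let $Z_\epsilon$ be the subset of $[-1/2,1/2]^2$ on which $(x_1)_+-(x_0)_+=\epsilon$.

Suppose that, along some sequence $\epsilon\downarrow0$, no populations on $Z_0$ and $Z_\epsilon$ have the same block law. Lemma~\ref{lem:dual} and the limit argument give a nonzero polynomial $f(x_0,x_1)$ of degree at most two in $x_1$. It is nonpositive on $[-1/2,0]^2$ and vanishes on the segments $\{x_1=0,\ x_0\le0\}$ and $\{x_0=x_1\ge0\}$. Hence $f=x_1(x_1-x_0)g(x_0)$ for a polynomial $g$. For each $x_0\in(-1/2,0)$, the factor $x_1(x_1-x_0)$ changes sign as $x_1$ ranges over $(-1/2,0)$. Thus $g=0$, a contradiction.

\emph{Lower bound.} We rescale populations with matching moments, as is done for finite mixtures \citep{hk}. The preceding step, with two units per arm, gives $\epsilon>0$ and distributions on $Z_0$ and $Z_\epsilon$ whose moments of total degree at most two agree. Multiply $(x_0,x_1)$ by $t\in(0,1]$ under both. The common effects then differ by $\ell\epsilon t$.

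For any fixed $k_0$ and $k_1$, the probability of each outcome in $\{y_1,y_2,y_3\}^k$ is a polynomial in $(x_0,x_1)$ that is at least $8^{-k}$. Its means under the two rescaled populations differ by $O(t^3)$. The Kullback--Leibler divergence between the laws of $n$ blocks is therefore at most $Cnt^6$. Taking $t=cn^{-1/6}$ in Le Cam's two-point method \citep[Chapter~2]{tsybakov} gives $R_n\ge cn^{-1/6}$.
\end{proof}

\subsection{Trees with five or more leaves}
\begin{proof}[Proof of Theorem~\ref{thm:bhv}]
Consider the splits that separate $\{1,2\}$, $\{3,4\}$, $\{1,5\}$, and $\{2,3\}$ from the remaining leaves. Two of them are compatible exactly when they are adjacent in this list. The trees that use only these splits form a sector of three quadrants. Setting all other split lengths to zero is a retraction onto this sector that does not increase path lengths. The sector is therefore isometrically embedded and contains the mean of every law supported on it. In polar coordinates with angles in $[0,3\pi/2]$,
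\[d^2\{(r,\varphi),(s,\psi)\}=r^2+s^2-2rs\cos\min(|\psi-\varphi|,\pi).\]
At $u=(r,\varphi)$ in the open first quadrant, the risk is continuously differentiable within the sector. Its negative gradient in the polar frame is
\[S_u(P)=\int(s\cos\alpha-r,\ s\sin\alpha)\,dP(s,\psi),\qquad\alpha=\min(\psi-\varphi,\pi).\]
By convexity of the risk, $S_u(P)=0$ implies $\mu(P)=u$.

Fix a triangle in $\M$ inside the open first quadrant, and points $u_0,\ldots,u_k$ in its interior with distinct angles $\varphi_j$. The $2(k+1)$ coordinate integrands of the $S_{u_j}$ and the constant function are linearly independent. To see this, restrict them to an arc of fixed radius. At $\psi=\varphi_j+\pi$, the second integrand for $u_j$ has a jump in its first derivative, the first is $C^1$ with a jump in its second derivative, and all other functions are smooth.

Choose a finite set $\mathcal Y$ in the sector, containing the vertices of the triangle, on which these functions remain independent. The components of $S_{u_0},\ldots,S_{u_k}$ can then be completed to affine coordinates on the signed measures of mass one on $\mathcal Y$.

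For $y$ in the first quadrant, the integrand is $y-u$. Moving mass among the three vertices therefore changes $S_u$ in any desired direction. This has two consequences. First, each set $\{S_{u_j}=0\}$ contains a law of full support on $\mathcal Y$: start from the law on the vertices with mean $u_j$, put small masses on the other points, and correct. Second, for a fixed nonzero vector $\xi$ in the plane of the quadrant, every such law is a limit of laws with mean $u_j+\epsilon\xi$ as $\epsilon\downarrow0$.

Suppose that the effect is identified. Apply Lemma~\ref{lem:dual} and the limit argument to the pairs of laws on $\mathcal Y$ with effects $0$ and $\epsilon\xi$. We obtain a nonzero polynomial $f$ of degree at most $k$ that vanishes on a relatively open subset, and hence on all, of each affine space
\[\{S_{u_j}(P_0)=S_{u_j}(P_1)=0\},\qquad j=0,\ldots,k.\]
Every monomial of $f$ must then contain a variable from each of $k+1$ disjoint groups of coordinates. This contradicts the degree bound.
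\end{proof}

\section{Risk functions on symmetric spaces}
The lower bounds require a large supply of risk functions. The two lemmas of this section provide it. They are related to the fact that distance kernels on spheres have infinite rank \citep{balov}, but we need more precise statements.

\subsection{Hessians at a point}
Let $H(y)$ be the Hessian of $d^2(\cdot,y)/2$ at $o$.

\begin{lemma}\label{lem:hess}
On a curved irreducible symmetric space, the constant function, the coordinates of $\Log_o(y)$, and the entries $H_{ij}(y)$, $i\le j$, are linearly independent on every neighborhood of $o$. Moreover, the tangent space at $o$ is spanned by the tangent planes of totally geodesic surfaces of constant nonzero curvature.
\end{lemma}

\begin{proof}
We use the structure theory in \citet{helgason}. Let $\mathfrak k\oplus\mathfrak p$ be the Cartan decomposition, with $\mathfrak p$ the tangent space, and let $R_v=R(\cdot,v)v$ be the Jacobi operator. Since curvature is parallel, the Jacobi equation gives
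\[H(\Exp_ov)=\sqrt{R_v}\cot\sqrt{R_v}=I-\sum_{j\ge1}b_jR_v^j,\qquad b_j>0.\]
Suppose that $a+\ip bv+\tr\{SH(\Exp_ov)\}=0$ near $v=0$, with $S$ symmetric. Comparing homogeneous parts shows that $b=0$, that $a=-\tr S$, and that $S$ is orthogonal to
\[\mathcal H=\operatorname{span}\{R_v^j:v\in\mathfrak p,\ j\ge1\}.\]
We must show $S=0$. Passing to the dual space changes only the sign of $R$, so assume noncompact type. The space $\mathcal H$ is invariant under conjugation by the isotropy group.

Fix a maximal abelian subspace $\mathfrak a\subset\mathfrak p$, and regard the restricted roots as vectors in $\mathfrak a$. For $v\in\mathfrak a$, we have $R_v=-\sum_{\alpha>0}\ip\alpha v^2\Pi_\alpha$, where $\Pi_\alpha$ projects onto the root space $\mathfrak p_\alpha$. For generic $v$ these eigenvalues are distinct and nonzero, so $\Pi_\alpha\in\mathcal H$.

Let $\alpha$ be a positive root such that $2\alpha$ is not a root. Put $\eta=\alpha/|\alpha|$, take a unit vector $X\in\mathfrak p_\alpha$, and let $A=-|\alpha|^{-2}\ad[\eta,X]$. This is a skew operator on $\mathfrak p$ from the isotropy algebra, and $Av=\ip\eta vX$ for $v\in\mathfrak a$. Since $2\alpha$ is not a root, $A$ maps $\mathfrak p_\alpha$ into $\mathfrak a$. Skewness then gives $AX'=-\ip X{X'}\eta$ for $X'\in\mathfrak p_\alpha$.

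Thus $A$ acts on $\mathfrak a\oplus\mathfrak p_\alpha$ as the generator of rotations of the plane of $\eta$ and $X$. Conjugating $\Pi_\alpha$ by $\exp(\pi A/2)$ gives $\Pi_\alpha-XX^\top+\eta\eta^\top$. Hence $XX^\top-\eta\eta^\top\in\mathcal H$, and summing over an orthonormal basis of $\mathfrak p_\alpha$ gives $\eta\eta^\top\in\mathcal H$. Every root is proportional to one of the kind considered, so $\ip{S\alpha}\alpha=0$ for all roots.

The Dynkin diagram is connected, and the sum of the simple roots along any path in it is a root \citep[Chapter~VI, \S1.6]{bourbaki}. Expanding $\ip{S\alpha}\alpha=0$ for these sums and inducting on the length of the path gives $\ip{S\alpha_i}{\alpha_j}=0$ for all simple roots. They span $\mathfrak a$, and every vector of $\mathfrak p$ lies in some $\mathfrak a$. The quadratic form of $S$ therefore vanishes, and $S=0$.

Finally, the formulas for $A$ show that $\eta$ and $X$ span a nonabelian Lie triple system. It is tangent to a totally geodesic surface of constant nonzero curvature. The vectors $\eta$ span each $\mathfrak a$, which proves the last assertion.
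\end{proof}

\subsection{Gradients along a circle}
Consider a surface of curvature $\kappa=\pm1$ with polar coordinates about $o$. Write $(\cs,\sn)=(\cos,\sin)$ if $\kappa=1$ and $(\cs,\sn)=(\cosh,\sinh)$ if $\kappa=-1$. Let $\sigma_1,\sigma_2$ be the uniform laws on circles of radii $r_1\ne r_2$, and put $\sigma=\sigma_1+\sigma_2$.

Let $\mathcal N$ consist of the signed measures whose density with respect to $\sigma$ is a real trigonometric polynomial on each circle, with the same constant term on both. Let $\mathcal B$ consist of the $\R^2$-valued trigonometric polynomials whose second component has mean zero. Define $S:\mathcal N\to\mathcal B$ by
\[S\nu(\varphi)=(\sn\rho\,\partial_\rho Q_\nu,\ \partial_\varphi Q_\nu)(\rho,\varphi).\]
This is $\sn\rho$ times the gradient of the risk at $u_\varphi=(\rho,\varphi)$.

\begin{lemma}\label{lem:circle}
There are arbitrarily small radii $r_1,r_2$ and a constant $C_1$ such that, for all sufficiently small $\rho$, the map $S$ is bijective and
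\[\sup\Bigl|\frac{d\nu}{d\sigma}\Bigr|\le\norm\nu:=C_1\rho^{-2}\sum_{j\in\mathbb Z}(C_1/\rho)^{|j|}\,|\widehat{S\nu}(j)|,\qquad\nu\in\mathcal N,\]
where hats denote Fourier coefficients.
\end{lemma}

\begin{proof}
By rotation invariance, $S$ preserves Fourier modes. For mode zero, $o$ is a nondegenerate minimum of $Q_\sigma$, so $S\sigma$ has first component of order $\rho^2$ and second component zero. It remains to invert the modes $j\ge1$; negative modes follow by conjugation.

Put $x=\cs\rho$, $y=\cs r$, and $\beta=\sn\rho\sn r$. The distance $d$ between $(\rho,\varphi)$ and $(r,\psi)$ satisfies $\cs d=xy+\kappa\beta\cos(\varphi-\psi)$. Integrating the elementary identity $d/\sn d=\int_0^\infty(\cs d+\cosh s)^{-1}ds$ gives
\[\frac{d^2}2=-\kappa\int_0^\infty\log\frac{\cs d+\cosh s}{1+\cosh s}\,ds.\]
Write $z=\cosh s$ and
\[\Delta=(xy+z)^2-\beta^2=(y+xz)^2-(x^2-1)(z^2-1),\qquad\lambda=\frac\beta{xy+z+\sqrt\Delta}.\]
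As a function of the angles, $\cs d+z$ is proportional to $|1+\kappa\lambda e^{\mathrm i(\varphi-\psi)}|^2$. The $j$th Fourier coefficient of $d^2/2$ is therefore $\pm j^{-1}\int_0^\infty\lambda^j\,ds$, with a sign depending only on $\kappa$ and $j$. Differentiation gives
\[h:=\sn\rho\,\partial_\rho\log\lambda=\frac{y+xz}{\sqrt\Delta}=\{1-(x^2-1)\omega\}^{-1/2},\qquad\omega=\frac{z^2-1}{(y+xz)^2}.\]
Let $\langle\cdot\rangle_j$ denote the average over $s>0$ with weight $(xy+z+\sqrt\Delta)^{-j}$. Then $S$ maps the density $e^{\mathrm ij\psi}$ on the circle of radius $r$ to
\begin{equation}\label{eq:column}
\pm\Bigl(\int_0^\infty\lambda^j\,ds\Bigr)\bigl(\langle h\rangle_j,\ \mathrm i\bigr)e^{\mathrm ij\varphi}.
\end{equation}
The integral is at least $(c\rho)^j$, by restriction to $s\le1$, and $h$ is bounded.

We next separate the values of $\langle h\rangle_j$ at two radii. The function
\[\gamma_j(x,y)=j\Bigl\langle\frac{h-1}{x^2-1}\Bigr\rangle_j\]
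extends continuously to $x=1$. There the integrand is $\omega/2$ and the weight is proportional to $(y+z)^{-j}$. Integration by parts gives
\[\gamma_j(1,y)=\frac j{2(j+1)}\Bigl\langle\frac z{y+z}\Bigr\rangle_j.\]
This is analytic in $y>-1$ and is larger at $y=0$ than at any $y>0$, so it is not constant. Given a small $r_1$, all but countably many small $r_2$ therefore satisfy $\gamma_j(1,\cs r_1)\ne\gamma_j(1,\cs r_2)$ for every $j$. Fix such a pair.

For large $j$, note that $\log(xy+z+\sqrt\Delta)$ increases in $s$, grows linearly at infinity, and exceeds its value at zero by $s^2/\{2(x+y)\}+O(s^4)$. The function $(h-1)/(x^2-1)$ is bounded and equals $s^2/\{2(x+y)^2\}+O(s^4)$. Laplace's method gives $\gamma_j(x,y)\to1/\{2(x+y)\}$, uniformly for $(x,y)$ near $(1,1)$. The limits at our two radii differ. Using this for large $j$, and continuity in $x$ for the finitely many other $j$, we obtain
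\[|\gamma_j(x,\cs r_1)-\gamma_j(x,\cs r_2)|\ge c\]
for all $j\ge1$ and all small $\rho$. The two values of $\langle h\rangle_j$ thus differ by at least $c\rho^2/j$. The $2\times2$ matrix with columns~\eqref{eq:column} has an inverse of norm at most $Cj\rho^{-2}(c\rho)^{-j}$. Summing over modes proves the lemma.
\end{proof}

\section{Proofs of Theorems~\ref{thm:threshold} and~\ref{thm:order}}
Under Assumption~\ref{ass:smooth}, $d^2$ and $F$ are real analytic near $\M\times\M$, and every critical point of $Q_P$ in $\M$ is the mean of $P$. The mean equations and the alignment split over the factors of $\overline\M$.

\subsection{Upper bounds}
Let $\pi$ have common effect $\theta$ and baselines within $\rho$ of $o$. In each step we construct a quantity that depends only on $B(\pi)$ and approximates $\theta$. Twice the approximation error then bounds $w(\rho)$.

\emph{First order.} Put $b_0=o$ and $b_1=\mu(\overline P_1)$, where $\overline P_1=\int P_1\,d\pi$ is the marginal treated law. The treated means $G\{\mu(P_0),\theta\}$ lie within $C\rho$ of each other. If $v$ is one of them, then
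\[c_0d^2(v,b_1)\le Q_{\overline P_1}(v)-Q_{\overline P_1}(b_1)\le\E_\pi[Q_{P_1}(v)-Q_{P_1}\{\mu(P_1)\}]\le C\rho^2.\]
Hence $d\{\mu(P_a),b_a\}\le C\rho$ almost surely for both arms. The vector $\bar\theta=F(b_0,b_1)$ is within $C\rho$ of $\theta$, so $w(\rho)\le C\rho$ for every design.

The Euclidean component of $\theta$ is exactly a difference of marginal means. From now on we work in one curved irreducible factor, of dimension $p\le D$. In normal coordinates at $b_a$, write
\begin{equation}\label{eq:expand}
\nabla Q_{P_a}(u)=H_au-V_a+N_a(u),\qquad N_a(u)=O(|u|^2).
\end{equation}
All Taylor coefficients are linear in $P_a$. For small $\rho$, we have $H_a\succeq c_0I/2$ and $|V_a|\le C\rho$.

\emph{Second order for $k\ge D+1$.} We clear denominators with adjugate matrices, a device familiar from random-coefficient panels \citep{gp}. Let $-J_0$ and $J_1$ be the partial derivatives of $F$ at $(b_0,b_1)$. Both have bounded inverses, because $J_0=H(b_1)\succeq c_0I$ and $J_1$ is the differential of $\Log_o$ at $b_1$. Put
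\[M_a=J_a^{-\top}H_aJ_a^{-1},\qquad U_a=J_a^{-\top}V_a,\qquad v_a=M_a^{-1}U_a=J_aH_a^{-1}V_a.\]
By~\eqref{eq:expand}, $\theta-\bar\theta=v_1-v_0+O(\rho^2)$ in almost every block. With $M(t)=M_0+tM_1$, we have the polynomial identity
\begin{equation}\label{eq:det}
\det\{M(t)\}U_1-M_1\adj\{M(t)\}(U_0+tU_1)=M_1\adj\{M(t)\}M_0\,(v_1-v_0).
\end{equation}
Take the coefficient of $t^j$, where $j=\min(k_1,p)-1$, and write the result as $U=W(v_1-v_0)$. The entries of $U$ and $W$ have degree $p-j\le k_0$ in $P_0$ and degree $j+1\le k_1$ in $P_1$, so they are block polynomials.

Write $M_0=AA^\top$ and $M_1=A\Lambda A^\top$ with $\Lambda$ positive and diagonal. Then
\[M_1\adj\{M(t)\}M_0=\det(M_0)\,A\Lambda\adj(I+t\Lambda)A^\top.\]
Its coefficient $W$ is therefore symmetric, with $cI\preceq W\preceq CI$. It follows that $\bar\theta+(\E_\pi W)^{-1}\E_\pi U=\theta+O(\rho^2)$. This proves the upper bounds in Theorem~\ref{thm:threshold}.

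\emph{Higher orders.} Let $q\ge1$ and $(2q-1)D\le\min(k_0,k_1)$. By compactness, the functions $N_a$ and $F$ have uniformly bounded holomorphic extensions to complex balls of a fixed radius. For complex $|z|\le c/\rho$, the contraction principle gives a unique small solution $u_a(z)$ of
\[H_au+N_a(u)=zV_a.\]
It is holomorphic in $z$, and $u_a(1)$ is the mean of $P_a$. Expand $F\{u_0(z),u_1(z)\}=\sum_{j\ge0}F_jz^j$. Cauchy's estimates give $|F_j|\le C(C\rho)^j$. For small $\rho$, the sum $\sum_{j\le q}F_j$ is thus within $(C\rho)^{q+1}$ of $\theta$.

The coefficient of $z^j$ in $u_a(z)$ is $(\det H_a)^{-(2j-1)}$ times a homogeneous polynomial of degree $(2j-1)p$ in the moments of $P_a$. For $j=1$ this is Cramer's rule. For $j>1$, each term applies $H_a^{-1}$ and one Taylor coefficient of $N_a$ to $l\ge2$ earlier coefficients whose indices sum to $j$. Such a term is homogeneous of degree zero in $P_a$, and its denominator has exponent $1+2j-l\le2j-1$. The claim follows by induction.

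Consequently, $W=(\det H_0\det H_1)^{2q-1}$ and the entries of $W\sum_{j\le q}F_j$ are block polynomials. Since $W>0$, the ratio $\E_\pi(W\sum_{j\le q}F_j)/\E_\pi W$ is within $(C\rho)^{q+1}$ of $\theta$. The constants do not depend on $q$. Together with the first-order bound for $q=0$, this proves the upper bound in Theorem~\ref{thm:order}.\qed

\subsection{The lower bound for $k\le D$}
Work in a curved irreducible factor of dimension $D$, with the other coordinates fixed at those of $o$, and use normal coordinates at $o$. Choose a finite set $\mathcal Y\subset\M$, symmetric about the origin, on which the functions of Lemma~\ref{lem:hess} are independent. The risk of the uniform law $P_*$ on $\mathcal Y$ has gradient zero at the origin. Call its Hessian there $H_*$.

By independence, there is an affine family $P^{H,V}$ of signed measures of mass one on $\mathcal Y$, indexed by all symmetric $H$ and all $V\in\R^D$, such that $P^{H_*,0}=P_*$ and
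\[\nabla Q_{P^{H,V}}(u)=Hu-V+O(|u|^2).\]
The remainder is affine in $(H,V)$, with coefficients of order $|u|^2$. For $H$ near $H_*$ and small $u$, we can therefore solve for $V=Hu+O(|u|^2)$ so that $P^{H,V}$ is a law with mean $u$.

Suppose that $w(\rho_i)/\rho_i\to0$ along a sequence $\rho_i\downarrow0$. Choose $\theta_i$ tangent to this factor with $w(\rho_i)<|\theta_i|=o(\rho_i)$. Consider the pairs of laws in the family whose baseline is within $\rho_i$ of $o$. By Lemma~\ref{lem:dual}, a polynomial of degree at most $k$ in
\[(H_0,\ V_0/\rho_i,\ H_1,\ V_1/\rho_i)\]
separates those with effect $0$ from those with effect $\theta_i$. For $|u|<1$, we have $G(\rho_iu,\theta_i)=\rho_iu+o(\rho_i)$. Hence, for $H_0,H_1$ near $H_*$, the point $(H_0,H_0u,H_1,H_1u)$ is a limit of pairs of both kinds. The limit argument gives a nonzero polynomial $f$ of degree at most $k$ such that
\begin{equation}\label{eq:cone}
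f(H_0,H_0u,H_1,H_1u)=0.
\end{equation}
This holds on an open set of $(H_0,H_1,u)$, and hence for all symmetric $H_0,H_1$ and all $u$.

We now use the standard reason why secant varieties have no equations of low degree \citep[see][]{lm}. Call a point \emph{elementary} if it has the form
\[(a_0\xi\xi^\top,\ a_0t\xi,\ a_1\xi\xi^\top,\ a_1t\xi),\qquad\xi\in\R^D,\quad a_0,a_1,t\in\R.\]
Elementary points span the domain of $f$. A linear combination of $D$ of them with independent vectors $\xi_l$ has the form in~\eqref{eq:cone}, with $u$ solving $\ip{\xi_l}u=t_l$ for $l=1,\ldots,D$. By continuity, $f$ vanishes on every linear combination of $D$ elementary points. By scaling, so does each homogeneous part of $f$.

A part of degree $j\le k\le D$ then has a polarization that vanishes on all $j$-tuples of elementary points. By multilinearity it is zero. Thus $f=0$, a contradiction. This completes the proof of Theorem~\ref{thm:threshold}.\qed

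\subsection{The lower bound for every block size}
Let $\Sigma$ be any surface through $o$ given by Lemma~\ref{lem:hess}. Rescale the metric so that its curvature is $\pm1$; this changes only the constants. Use Lemma~\ref{lem:circle}, with both circles inside $\M$. At points of $\Sigma$ near $o$, the risk gradients of measures on these circles are tangent to $\Sigma$. A positive $\nu\in\mathcal N$ with $S\nu(\varphi)=0$ therefore has mean $u_\varphi$ after normalization. All constants below are independent of $k$ and $\rho$.

Fix $\theta\in T_o\Sigma$ with $|\theta|\le\rho$. Suppose that no two populations with common effects $0$ and $\theta$, and with baselines within $\rho$ of $o$, have the same block law. We show that
\begin{equation}\label{eq:goal}
|\theta|\ge(c\rho)^{3k+1},
\end{equation}
which proves the lower bound. We use Chebyshev's inequality for polynomials: if a polynomial of degree at most $k$ is bounded in absolute value by $M$ on an interval of length $\ell$, its coefficient of degree $k$ is at most $(4/\ell)^kM$ in absolute value.

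\emph{Step 1: pairs with effects $0$ and $\theta$.} For $\xi\in\R^2$, let $\tau_\xi\in\mathcal N$ have density $\xi_1\cos\psi+\xi_2\sin\psi$. The function $S\tau_\xi$ has only the modes $\pm1$ and size $O(\rho|\xi|)$, so $\norm{\tau_\xi}\le C\rho^{-2}|\xi|$. Also $\norm\sigma\le C$.

The map $\xi\mapsto\nabla Q_{\tau_\xi}(v)$ equals $-(r_1+r_2)\xi/2$ at $v=o$, so it has a bounded inverse for $v\in\Sigma$ near $o$. A gradient of size $\epsilon$ at such a point can thus be canceled by adding $\tau_\xi$ with $|\xi|\le C\epsilon$. Doing this for $\sigma$ at $u_\varphi$ gives $\nu_\varphi\in\mathcal N$ with density $1+O(\rho)$, norm at most $C/\rho$, and $S\nu_\varphi(\varphi)=0$.

Give $\mathcal N^2$ the maximum norm, and put
\[\mathcal L_\varphi=\{(\zeta_0,\zeta_1)\in\mathcal N^2:S\zeta_0(\varphi)=S\zeta_1(\varphi)=0\}.\]
Let $\mathcal S$ consist of the pairs $(\nu_\varphi,\nu_\varphi)+\zeta$, over all $\varphi$ and all $\zeta\in\mathcal L_\varphi$ with $\norm\zeta\le1/2$. For small $\rho$, their densities lie in $[1/4,2]$ and both means equal $u_\varphi$.

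The point $G(u_\varphi,\theta)$ lies in $\Sigma$, at distance $|\theta|$ from $u_\varphi$. Cancel the gradient of the treated measure at this point. Each $\nu\in\mathcal S$ thereby acquires a positive partner $\nu'\in\mathcal N^2$ with effect $\theta$ and
\[\norm{\nu'-\nu}\le C\rho^{-2}|\theta|,\qquad\norm\nu,\norm{\nu'}\le C/\rho.\]

\emph{Step 2: a separating polynomial is small on each $\mathcal L_\varphi$.} Apply Lemma~\ref{lem:dual} to the normalized pairs. Block polynomials are homogeneous in each measure, so we obtain one with $f(\nu)<0<f(\nu')$ for all $\nu\in\mathcal S$. It is homogeneous of degree $k$, and its supremum norm $\norm f$ on the unit ball of $\mathcal N^2$ is finite and positive.

By polarization, the symmetric multilinear form of $f$ has norm at most $e^k\norm f$. Hence, for $\nu\in\mathcal S$,
\[|f(\nu)|\le|f(\nu')-f(\nu)|\le|\theta|(C/\rho)^{k+1}\norm f.\]
For $\zeta\in\mathcal L_\varphi$ with $\norm\zeta=1/2$, this bounds the polynomial $t\mapsto f\{(\nu_\varphi,\nu_\varphi)+t\zeta\}$ on $[-1,1]$. Its coefficient of degree $k$ is $f(\zeta)$. Chebyshev's inequality and homogeneity give
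\begin{equation}\label{eq:small}
|f(\zeta)|\le|\theta|(C/\rho)^{k+1}\norm f\,\norm\zeta^k\qquad\text{for all }\varphi\text{ and }\zeta\in\mathcal L_\varphi.
\end{equation}

\emph{Step 3: it is small everywhere.} Take any $\nu=(\nu_0,\nu_1)\in\mathcal N^2$ with $\norm\nu\le1$, and put $g_a=S\nu_a$. Real trigonometric polynomials of degree at most two and mean zero form a four-dimensional space. It therefore contains some $\chi\ne0$ satisfying the two linear conditions $\chi g_0\in\mathcal B$ and $\chi g_1\in\mathcal B$. Normalize so that $\sum_j|\widehat\chi(j)|=1$. The range of $\chi$ is then an interval in $[-1,1]$ of length at least $1/4$. For $t$ in this range, put
\[\zeta^t=\bigl(S^{-1}\{(\chi-t)g_0\},\ S^{-1}\{(\chi-t)g_1\}\bigr)=\zeta^0-t\nu.\]
If $\chi(\varphi)=t$, then $\zeta^t\in\mathcal L_\varphi$. Multiplication by $\chi$ shifts Fourier modes by at most two, so $\norm{\zeta^t}\le2(C_1/\rho)^2$. The coefficient of $t^k$ in $f(\zeta^t)$ is $(-1)^kf(\nu)$. By~\eqref{eq:small} and Chebyshev's inequality,
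\[|f(\nu)|\le|\theta|(C/\rho)^{3k+1}\norm f.\]
Taking the supremum over $\nu$ and dividing by $\norm f$ proves~\eqref{eq:goal}. This completes the proof of Theorem~\ref{thm:order}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
The Euclidean component of $\theta$ is a difference of marginal means and is identified. If $\lambda$ has a nonzero component in a curved factor, Lemma~\ref{lem:hess} gives a surface $\Sigma$ whose tangent plane is not orthogonal to $\lambda$. By~\eqref{eq:goal}, every sufficiently small $\theta\in T_o\Sigma$ is equivalent to zero. Hence $\ip\lambda\theta$ is not identified.
\end{proof}
\end{document}
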